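# A maximum principle for analytic control problems with mixed constraints of arbitrary index

Claude

*Autonomous unpublished manuscript*

A maximum principle, including the transversality condition, is proved for problems with mixed equality constraints of any index. The data and the optimal control are assumed real analytic, the generalized velocity sets convex and the initial state fixed. The only constraint qualification is an interiority condition, of arbitrary order, on the system linearized along the minimizer. Nothing is assumed about controllability or about ranks at neighbouring points, so the minimizer may lie entirely in a set where the index jumps. The multipliers are distributions. Examples show that the theorem is false for $C^\infty$ data, and false for polynomial data if the initial state is free.

*Keywords:* optimal control; maximum principle; mixed constraints; differential algebraic equations; singular trajectories; Artin approximation.

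## 1. Introduction

The subject of this paper is the problem

$$
(P)\qquad
\begin{cases}
\text{Minimize } h_0(x(1))\ \text{ subject to}\\
\dot x=f(t,x,u),\quad 0=b(t,x,u),\quad u\in U\quad\text{a.e. on }[0,1],\\
x(0)=x_0,\quad h_i(x(1))\le 0\ \ (1\le i\le l'),\quad \psi(x(1))=0 .
\end{cases}
$$

Here $x\in\mathbb R^n$, $U\subset\mathbb R^m$, and $b$, $\psi$ take values in $\mathbb R^k$, $\mathbb R^l$. A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, that satisfies all the constraints. A process $(\bar x,\bar u)$ is a *minimizer* if, for some $\varepsilon_0>0$, no process with $\|x-\bar x\|_\infty\le\varepsilon_0$ has lower cost.

Schwarzkopf (1976) and de Pinho, Vinter & Zheng (2001) showed that, when the sets $(f,b)(t,x,U)$ are convex, the classical rank hypothesis on $b_u$ can be exchanged for

$$0\in\operatorname{int}\, b(t,\bar x(t),U)\quad\text{uniformly in }t. \tag{1.1}$$

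The second of these papers was motivated by differential algebraic equations of index above one. However, (1.1) requires the control to act on the constraint instantaneously. It fails whenever the constraint must be differentiated before the control appears. The hypotheses of Devdariani & Ledyaev (1999), Clarke & de Pinho (2010), Clarke, Ledyaev & de Pinho (2011) and Li & Ye (2018) are also instantaneous ones.

Higher index has been treated by differentiating the nonlinear constraint (Petit, 1998; Roubíček & Valášek, 2002; Gerdts, 2006; Kunkel & Mehrmann, 2008). This calls for a structure of constant rank near the minimizer. The theory of nonregular constraints (Dmitruk & Osmolovskii, 2022; Becerril & Cortez, 2026) is directed at inequalities.

We ask whether it is enough to *linearize first and differentiate afterwards*. In other words, does the maximum principle hold when an interiority condition of some order is satisfied by the linearized constraint, whatever happens at neighbouring points? The obstacle is that the linearized system has a right inverse which loses derivatives, while the linearizations at nearby processes are singular perturbations of it. Implicit function theorems of Nash–Moser type need right inverses on a whole neighbourhood (Gromov, 1986, §2.3), and these need not exist.

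Theorem 3.1 gives a positive answer when the data and $\bar u$ are real analytic, the velocity sets are convex and the initial state is fixed. Examples 2 and 3 show that neither the analyticity of the data nor the fixed initial state can be given up. Because of its regularity hypotheses, the theorem does not contain the earlier ones, which admit measurable optimal controls and, in several cases, nonsmooth data.

As in de Pinho, Vinter & Zheng (2001), we vary the process by convex combinations of finitely many controls. Power series solutions of the resulting equations exist, but may diverge. The main step shows that every fast mode created by such variations is controllable. Fast modes can then be removed by feedback, after which Artin's theorem yields convergent variations.

Several tools are borrowed. The description of uncontrollable modes as torsion is due to Fliess (1990). Their integrability appears in Aranda-Bricaire, Moog & Pomet (1995). The multiplicity count in Step 4 is in the spirit of Sato & Kashiwara (1975).

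## 2. Preliminaries

We write $\partial$ for the total derivative in $t$. A function is *analytic on* $[0,1]$ if it is real analytic on a neighbourhood of $[0,1]$.

**DEFINITION 2.1** A *Volterra operator of order $r$* is an operator
$$Rg=\sum_{j\le r}R_j(t)\,g^{(j)}(t)+Y(t)\int_0^tZ(\tau)g(\tau)\,d\tau$$
whose matrix coefficients are analytic on $[0,1]$.

Let $X_\sigma$ be the space of smooth functions on $(0,1]$ for which all the seminorms $\sup t^{j-\sigma}|g^{(j)}(t)|$ are finite. For $\sigma\ge r$, such an operator maps $X_\sigma$ continuously into $X_{\sigma-r}$. It is *causal*: the values of $Rg$ on $(0,t]$ depend only on those of $g$ there. By cutting off near $0$, an element of $X_\sigma$ is a limit in $X_{\sigma'}$, $\sigma'<\sigma$, of functions that vanish near $0$.

For a differential field $\mathcal F$ of characteristic zero, $\mathcal F[\partial]$ is the ring of linear differential operators over $\mathcal F$. It is Noetherian and has a skew field of fractions.

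**LEMMA 2.2** (see Cohn, 1985, Chapter 8) If $\partial\ne0$ on $\mathcal F$, every finitely generated left $\mathcal F[\partial]$-module is the direct sum of a free module and its torsion submodule. The latter has the form $\mathcal F[\partial]/\mathcal F[\partial]P$ with $P\neq0$.

**DEFINITION 2.3** Let $\mathcal K$ be a differential field and $\partial\epsilon=0$. A $\mathcal K((\epsilon))[\partial]$-module is *slow* if it is spanned over $\mathcal K((\epsilon))$ by a finitely generated $\mathcal K[[\epsilon]]$-submodule that is stable under $\partial$.

Quotients of slow modules are slow. So are extensions of one slow module by another: multiply the generators of the submodule by a large negative power of $\epsilon$.

**LEMMA 2.4** Let $\mathcal V\supset\mathbb Q$ be a discrete valuation ring with a derivation $\partial$ and a uniformizer $\pi$ such that $\partial\pi$ is a unit. Extend $\partial$ and the valuation $v$ to a finite extension of the field of fractions. If $\theta\neq0$ and $v(\theta)\ne0$, then $v(\partial\theta)<v(\theta)$.

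*Proof.* The map $a\mapsto\sum_j(\partial^ja\bmod\pi)z^j/j!$ identifies the completion of $\mathcal V$ with a power series ring, and $\partial$ with $d/dz$. The extension embeds in a field of Puiseux series, where the claim is clear. □

**THEOREM 2.5** (Erman, Sam & Snowden, 2019) Over a field $\mathcal K$ of characteristic zero, the inverse limit of the graded rings $\mathcal K[c_1,\dots,c_j]$, taken in the category of graded rings, is a polynomial ring. In particular it has unique factorization.

**THEOREM 2.6** (Artin, 1968) Suppose that $\hat\sigma\in\epsilon\mathbb R[[\epsilon]]^j$ is a common zero of a family of convergent power series in $(\epsilon,\sigma)$. Then the family has a convergent common zero that agrees with $\hat\sigma$ to any prescribed order.

The family may be infinite, since the ring of convergent series is Noetherian.

## 3. Main results

A *test control* is a function $[0,1]\to U$ that is analytic on $[0,1]$. Constants are allowed. Given a process $(\bar x,\bar u)$ and test controls $u_1,\dots,u_d$, let $A$ and $C$ be $f_x$ and $b_x$ evaluated along the process. Let $B$ and $D$ have the columns
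$$f(t,\bar x,u_i)-f(t,\bar x,\bar u)\quad\text{and}\quad b(t,\bar x,u_i).$$
The linearized constraint is the map $\mathcal G$, acting on *weights* $\beta:[0,1]\to\mathbb R^d$, given by

$$\mathcal G\beta=Cy+D\beta,\qquad \dot y=Ay+B\beta,\quad y(0)=0. \tag{3.1}$$

Our hypotheses are as follows.

**H1.** $U$ is a Borel set, and $f$, $b$ are real analytic on an open set containing all $(t,x,u)$ with $t\in[0,1]$, $|x-\bar x(t)|\le\varepsilon_0$, $u\in U$. The control $\bar u$ is analytic on $[0,1]$.

**H2.** Near $\bar x(1)$, the $h_i$ are of class $C^1$ and $\psi$ is real analytic.

**H3.** The set $(f,b)(t,x,U)$ is convex whenever $|x-\bar x(t)|\le\varepsilon_0$.

**H4** (interiority of order $r$). There are test controls and integers $r\geq0$, $s\ge3r+3$ such that:

(a) some Volterra operator $R$ of order $r$ satisfies $\mathcal GRg=g$ for all smooth $g$ that vanish near $0$;

(b) some smooth $\beta^0$ satisfies $\mathcal G\beta^0=0$, and $t^{s+r}\le\beta^0_i(t)\le \mathrm{const}\cdot t^s$ for all $i$ and $t$.

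Thus the linearized system, started from rest, can produce any smooth defect vanishing near $0$, and can do so with nonnegative weights. Put $H(t,x,p,q,u)=p\cdot f(t,x,u)+q\cdot b(t,x,u)$, and let $\delta_1$ be the unit mass at $t=1$.

**THEOREM 3.1** (Maximum Principle) Let $(\bar x,\bar u)$ be a minimizer for $(P)$ at which H1–H4 hold. Then there are $\lambda\in\mathbb R^{1+l'}$, $\nu\in\mathbb R^l$, $p_1\in\mathbb R^n$, and distributions $p$, $q$ on $(0,\infty)$ that vanish for $t>1$, such that:

(i) $(\lambda,\nu)\neq0$, $\lambda\ge0$, and $\lambda_ih_i(\bar x(1))=0$ for $i\ge1$;

(ii) $-\dot p=H_x(t,\bar x,p,q,\bar u)+p_1\delta_1$;

(iii) $H(t,\bar x,p,q,u)\le H(t,\bar x,p,q,\bar u)$ as distributions, for every test control $u$, and in particular for every $u\in U$;

(iv) $-p_1=\sum_{i\geq0}\lambda_i\nabla h_i(\bar x(1))+\psi_x(\bar x(1))^\top\nu$.

If $q$ is integrable, (ii) is the usual adjoint equation together with $p(1-)=p_1$. Without terminal constraints, (i) gives $\lambda_0>0$. Testing (ii) against the function $y$ of (3.1) and using (iii), we see that

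$$p_1\cdot y(1)\le0\quad\text{if }\beta\ge0\text{ is smooth, vanishes near }0\text{ and }\mathcal G\beta=0. \tag{3.2}$$

Here are two ways of checking H4. The first follows the inversion procedure of Silverman (1969). Let $C_i^0$ be the $i$th row of $C$, let $b_i^0(t,u)=b_i(t,\bar x,u)$, and set
$$C_i^{j+1}=\dot C_i^j+C_i^jA,\qquad b_i^{j+1}(t,u)=C_i^j\,[f(t,\bar x,u)-f(t,\bar x,\bar u)].$$

**PROPOSITION 3.2** Under H1, each of the following implies H4.

(i) There are integers $r_i\ge0$ such that $b_i^j=0$ on $[0,1]\times U$ for $j<r_i$, and
$$0\in\operatorname{int}\{(b_1^{r_1},\dots,b_k^{r_k})(t,u):u\in U\}\quad\text{for every }t\in[0,1].$$

(ii) For some test controls, $A,B,C,D$ are constant, and the columns of $G(\sigma)=D+C(\sigma-A)^{-1}B$ positively span $\mathbb R^k$ for all large real $\sigma$.

With all $r_i=0$, condition (i) is (1.1). Note that $G(\infty)=D$.

*Proof.* (i) By compactness there are finitely many constant controls $u_j$ such that the columns of $\tilde D(t)=(b_i^{r_i}(t,u_j))$ positively span $\mathbb R^k$ for all $t$. Let $\tilde D^+=\tilde D^\top(\tilde D\tilde D^\top)^{-1}$, and let $\tilde C$ have rows $C_i^{r_i}$. Then $((\mathcal G\beta)_i^{(r_i)})_i=\tilde Cy+\tilde D\beta$, and the lower derivatives vanish at $0$. The feedback $\beta=\tilde D^+((g_i^{(r_i)})_i-\tilde Cy)$ gives (a), after integration by parts.

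For (b), take a smooth $\alpha(t)>0$ in $\ker\tilde D(t)$, by a partition of unity, and put $\beta=t^se^{ct}\alpha-\tilde D^+\tilde Cy$. Then $|y|\le \mathrm{const}\cdot t^se^{ct}/c$. For large $c$, a multiple of $\beta$ serves as $\beta^0$.

(ii) A rational right inverse of $G$ gives (a). By Cramer's rule, a finite system of linear equations and weak inequalities with coefficients rational in $\sigma$, if solvable for arbitrarily large $\sigma$, has a rational solution valid for all large $\sigma$. Hence $G\alpha=0$ for a polynomial vector $\alpha$ whose entries have positive leading coefficients. Take $r\ge\deg\alpha$. For large $c$, the Taylor coefficients of each entry at $c$ are positive up to its degree. A multiple of the inverse Laplace transform of $\alpha(\sigma)(\sigma-c)^{-s-r-1}$ then serves as $\beta^0$. □

In the examples, $z$ and $u$ are complex, $|u|\le1$, and $a(t)=8t-6+\mathrm i$. The dynamics include

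$$\dot z=u,\qquad 0=a(t)z-x_1(1+u). \tag{3.3}$$

This is a version of the equation of Shishkova (1973), known from the theory of delayed loss of stability (Neishtadt, 1987). The derivative of the constraint in $u$ has rank $2$ where $x_1\neq0$ and vanishes where $x_1=0$.

**EXAMPLE 1** Minimize $x_3(1)$ subject to (3.3) and
$$\dot x_1=x_2^2,\qquad\dot x_2=v,\qquad\dot x_3=(4t-1)v,\qquad v\in[0,1],$$
with zero initial state. The zero process lies in the singular set, and (1.1) fails along it. Its linearization is not controllable.

Proposition 3.2(i) applies with $r_1=r_2=1$, since $(b_1^1,b_2^1)=a(t)u$. If the zero process were a minimizer, (3.2) would give $\int(4t-1)v\,dt\ge0$ for all smooth $v\ge0$ vanishing near $0$. So it is not a minimizer. Any better process must solve the singularly perturbed equation (3.3) with $x_1>0$ throughout $[\frac14,1]$. The next example shows that such solutions need not exist.

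**EXAMPLE 2** ($C^\infty$ data) Minimize $-x_1(1)$ subject to (3.3), $\dot x_1=\varrho(t)v$ and $|v|\le1$, with zero initial state. Here $\varrho\not\equiv0$ is smooth and supported in $(0,\frac12)$.

On $[\frac12,1]$, $x_1$ equals a constant $\xi$. If $\xi>0$, then (3.3) gives $\partial(ze^{-a^2/16\xi})=-e^{-a^2/16\xi}$ there. Integrating, and comparing with the Gaussian integral over $\mathbb R$, we find
$$(|z(\tfrac12)|+|z(1)|)\,e^{-3/16\xi}\ \ge\ \tfrac12\sqrt{\pi\xi}-O(e^{-3/16\xi}).$$
This is impossible for small $\xi$ and bounded $z$. So the zero process is a minimizer.

Hypotheses H2 and H3 hold. So does H4, with the test controls $u=\pm1,\pm\mathrm i$, $v=0$. But the linearized system has the solution $v=\varrho$, $x_1=\int_0^t\varrho^2$, $z=x_1/a$, which contradicts (3.2). The conclusion of Theorem 3.1 is therefore false.

**EXAMPLE 3** (free initial state) In Example 2 take $\varrho=0$ and leave the initial state free. The data are now polynomial, and the zero process is still a minimizer.

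The corresponding maximum principle would provide distributions on $\mathbb R$, supported in $[0,1]$, satisfying (ii)–(iv). Condition (iii) forces the $z$-component of $p$ to vanish. The $z$-component of (ii) then gives $q=0$. The remaining component of $p$ has compact support and derivative $-\lambda_0\delta_1$, so it vanishes and $\lambda_0=0$. No nonzero multiplier exists.

For steady states of control-affine systems with polytopic control sets, even H4 can be omitted.

**COROLLARY 3.3** Assume H1 and H2. Let $f$ and $b$ be affine in $u$, and let $U$ be a compact convex polytope. Suppose that $A,B,C,D$ are constant when the test controls are the vertices of $U$. If $(\bar x,\bar u)$ is a minimizer, then the conclusions of Theorem 3.1 hold, with $(\lambda,\nu)\ne0$ weakened to: $(\lambda,\nu)\neq0$ or $q\not\equiv0$ on $(0,1)$.

*Proof.* H3 holds. If Proposition 3.2(ii) applies, use Theorem 3.1. Otherwise, by the remark on Cramer's rule, there is a polynomial vector $\gamma\ne0$ with $G(\sigma)^\top\gamma(\sigma)\le0$ for large $\sigma$. Multiplying by $\det(\sigma-A)$, we may assume that $\tilde\gamma=(\sigma-A^\top)^{-1}C^\top\gamma$ is polynomial too.

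Let $\phi=e^{c(1-t)}(1-t)_+^j$, with $j$ and $c$ large. Put $p=\tilde\gamma(-\partial)\phi$, $q=\gamma(-\partial)\phi$ and $(\lambda,\nu,p_1)=0$. Then (ii) holds and $q\not\equiv0$. Also $B^\top p+D^\top q=(G^\top\gamma)(-\partial)\phi\le0$, because the Taylor coefficients of $G^\top\gamma$ at $c$ are nonpositive. This gives (iii). □

## 4. Proof of Theorem 3.1

Step 1 reduces the theorem to a statement about variations. Steps 2–4 study power series variations, and Steps 5 and 6 make them converge. Throughout, $s'=s+2r$.

**STEP 1** Fix test controls $u_1,\dots,u_d$ that include those of H4. Put $N=n+d$ and $w=(x-\bar x,\beta)$, and consider the system

$$(\dot x,0)=(f,b)(t,x,\bar u)+\sum_i\beta_i\,[(f,b)(t,x,u_i)-(f,b)(t,x,\bar u)]. \tag{4.1}$$

It has the form $\Phi(w):=Lw-Q(t,w)=0$. Here $L(y,\beta)=(\dot y-Ay-B\beta,\,Cy+D\beta)$, and $Q$ is analytic and vanishes to second order at $w=0$.

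Write $\psi(w)$ for $\psi(x(1))$, and $\psi'w$ for its linear part. Let $E$ be the space of smooth solutions of $L\eta=0$ on $[0,1]$ that are $O(t^s)$.

**PROPOSITION 4.1** Suppose that $\psi'E=\mathbb R^l$. Let $\eta\in E$ satisfy $\psi'\eta=0$, and let $\delta>0$. For all small $\epsilon>0$, (4.1) has an analytic solution $w^\epsilon$ with $\psi(w^\epsilon)=0$ and $|w^\epsilon(t)-\epsilon\eta(t)|\le\delta\epsilon t^{s'}$.

We first deduce the theorem. Discard the inactive inequality constraints, giving them zero multipliers. Call $\beta$ *admissible* if it consists of smooth nonnegative weights, all $O(t^s)$, attached to any finite family of test controls. Consider the convex cone of vectors
$$\big((\nabla h_i\cdot y(1)+\alpha_i)_i,\ \psi_x\,y(1)\big),\qquad\alpha_i\ge0,$$
where $\beta$ is admissible and $\mathcal G\beta=0$.

Suppose that this cone is the whole space. Then, for one finite family of test controls, $\psi'E=\mathbb R^l$, and some $\eta=(y,\beta)\in E$ satisfies $\beta\ge0$, $\psi'\eta=0$ and $\nabla h_i\cdot y(1)<0$ for all $i$.

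We can make all the weights positive. Let $\mathbf 1=(1,\dots,1)$. For large $c$, the weights
$$t^{s'}\mathbf 1-R\mathcal G(t^{s'}\mathbf 1)+c\beta^0$$
lie in $\ker\mathcal G$, are $O(t^s)$, and are all at least $t^{s'}$. Add a small multiple of them to $\beta$. Restore $\psi'\eta=0$ by adding small admissible weights in $\ker\mathcal G$, whose images under $\psi'$ fill $\mathbb R^l$. Thus we may assume $\beta_i\ge2\delta t^{s'}$ for some small $\delta>0$.

The weights of $w^\epsilon$ are then nonnegative, with sum at most $1$ for small $\epsilon$. By H3 and measurable selection, $w^\epsilon$ defines a process. If $\delta$ and $\epsilon$ are small it satisfies the inequality constraints and has lower cost, a contradiction.

So the cone is proper. Separation gives $\lambda,\nu,p_1$ satisfying (i) and (iv), with $p_1\cdot y(1)\le0$ for all admissible $\beta\in\ker\mathcal G$. For smooth $g$ vanishing near $0$, put
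$$V(g)=\sup\{p_1\cdot y(1):\beta\text{ admissible},\ \mathcal G\beta=g\}.$$
The weights $Rg+c\|g\|_{C^{s'}}\beta^0$ are admissible for a large fixed $c$. Hence $V(g)\ge-\mathrm{const}\cdot\|g\|_{C^{s'}}$. Since $V$ is superadditive and positively homogeneous, with $V(0)=0$, it is finite.

The Hahn–Banach theorem gives a linear functional $q$ with $V(g)+\langle q,g\rangle\le0$. The lower bound on $V$ makes $q$ continuous, so it defines a distribution on $(0,\infty)$ that vanishes for $t>1$. Define $p$ by
$$\langle p,e\rangle=p_1\cdot y_e(1)+\langle q,Cy_e\rangle,\qquad\dot y_e=Ay_e+e,\quad y_e(0)=0.$$
Taking $e=\dot\phi-A\phi$, for a test function $\phi$, gives (ii). Taking $e=B\beta$, for one test control and $\beta\ge0$, gives $\langle p,B\beta\rangle+\langle q,D\beta\rangle\le0$, which is (iii).

It remains to prove Proposition 4.1.

**STEP 2** Let $\Omega$ be the closed set of complex $t$ within a small fixed distance of $[0,1]$, chosen so that all the analytic data extend holomorphically near $\Omega$. Let $\mathcal O$ be the ring of functions holomorphic near $\Omega$ and real on the real axis. Let $\mathcal K$ be its field of fractions, and $\mathcal O_j=t^j\mathcal O$.

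Define $\mathcal R(e,g)=(y,\beta)$ by
$$\beta=R(g-Cy_e),\qquad \dot y=Ay+B\beta+e,\quad y(0)=0.$$
For $j>r$, $\mathcal R$ is a causal right inverse of $L$ that maps $X_j$ continuously into $X_{j-r}$, and $\mathcal O_j$ into $\mathcal O_{j-r}$. Put $\Pi=I-\mathcal RL$.

Give $E$ the topology of $X_{r+1}$. We use two subspaces of $E$: the space $E^c$ of elements that vanish near $0$, and
$$E_0=\Pi\big(t^{s'+r+1}\mathbb R[t]^N\big)\subset\mathcal O_{s'}^N.$$
Both are dense. Indeed $\Pi$ fixes $E$ and is continuous from $X_{s-1}$ to $X_{r+1}$. In $X_{s-1}$, an element of $E$ is a limit of functions vanishing near $0$, and hence also of polynomials divisible by $t^{s'+r+1}$.

For $\eta\in E$, the equation $\hat w=\epsilon\eta+\mathcal RQ(t,\hat w)$ has a unique formal solution
$$\hat w(\eta)=\sum_{j\ge1}\epsilon^jw_j(\eta),$$
and $\Phi(\hat w)=0$. Each $w_j$ is a continuous, causal, homogeneous polynomial map of degree $j$.

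Let $\mathcal A$ be the graded ring of polynomial maps $E_0\to\mathcal K$. Since $E_0$ has at most countable dimension, $\mathcal A$ has unique factorization by Theorem 2.5. It carries the commuting derivations $\partial$ and $\mathcal N$, where $\mathcal N$ multiplies a homogeneous element by its degree.

Let $\mathcal I\subset\mathcal A$ consist of the $\mathcal O$-valued maps that extend to continuous causal polynomial maps $E\to C^\infty(0,1]$. This is a graded subring, stable under $\partial$.

The next lemma expresses the fact that the initial state is fixed.

**LEMMA 4.2** Let $F\in\mathcal I$ be nonzero.

(i) $F$ is not divisible in $\mathcal A$ by a nonconstant polynomial $c:E_0\to\mathbb R$.

(ii) If $F$ is linear, then $F(E_0)$ has infinite dimension.

*Proof.* (i) Passing to the terms of highest degree, assume that $c$ and $F$ are homogeneous and that $c$ divides $F$. For $\eta_1,\eta_2\in E_0$, the binary form $c(\alpha_1\eta_1+\alpha_2\eta_2)$ vanishes at some unit vector $\alpha\in\mathbb C^2$. Therefore $F(\alpha_1\eta_1+\alpha_2\eta_2)=0$. By density and compactness, such an $\alpha$ exists for all $\eta_1,\eta_2\in E$.

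Choose $\eta_1\in E_0$ and $\eta_2\in E^c$ with $F(\eta_1)\ne0$ and $F(\eta_2)\ne0$. By causality, $\alpha_1^{\deg F}F(\eta_1)$ vanishes near $t=0$. As $F(\eta_1)$ is analytic, $\alpha_1=0$. Then $F(\eta_2)=0$, a contradiction.

(ii) Otherwise $F(E)=F(E_0)\subset\mathcal O$. For $\eta\in E^c$, $F(\eta)$ is then analytic and vanishes near $0$, so it is zero. By density $F=0$. □

**STEP 3** Let $\mathcal J$ be the differential ring of real germs, holomorphic along $\Omega\times\{0\}$, in $t$ and finitely many jet coordinates $X=w_i^{(j)}$. Substitution of $\hat w$ is a differential homomorphism $\mathcal J\to\mathcal I[[\epsilon]]$. Its kernel $\mathcal P$ is a prime differential ideal that contains the components of $\Phi$.

For $g\notin\mathcal P$, let $\operatorname{ord}g$ and $\bar g\in\mathcal I$ be the order and the leading coefficient of $g(\hat w)$. The element $\bar g$ is homogeneous of degree $\operatorname{ord}g$.

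Let $w=\epsilon\eta+\cdots\in\epsilon\mathcal O_s^N[[\epsilon]]$ be any formal solution of $\Phi=0$. The series $\tilde\eta=w-\mathcal RQ(t,w)$ has coefficients in $E$, and $w=\sum_jw_j(\tilde\eta)$. Hence

$$g(w)=0\ \ (g\in\mathcal P),\qquad g(w)=\epsilon^{\operatorname{ord}g}\big(\bar g(\eta)+O(\epsilon)\big)\ \ (g\notin\mathcal P). \tag{4.2}$$

A *form* is a finite sum $\sum a_X\,dX$ with $a_X\in\mathcal J$. Since $dw_i^{(j)}=\partial^jdw_i$, it is the same thing as a row of differential operators. For $g\in\mathcal J$ put $dg=\sum g_X\,dX$.

Let $\mathcal F$ be the field of fractions of $\mathcal J/\mathcal P$. Define
$$M=\mathcal F[\partial]^N/\langle dg:g\in\mathcal P\rangle,$$
and let $T$ be its torsion submodule. By Lemma 2.2, $T$ is generated by a form $\omega_0$, whose annihilator is generated by an operator
$$P=\sum_{i\le\kappa_0}a_i\partial^i,\qquad a_i\in\mathcal J/\mathcal P,\quad a_{\kappa_0}\neq0.$$

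Call the derivative $\hat w'(\eta)\eta'$ of $\hat w$ at $\eta$ in the direction $\eta'$ a *tangent vector*. Forms that vanish in $M$ annihilate all tangent vectors.

*So do forms whose class lies in $T$.* Let $\omega$ be such a form. Some nonzero operator with coefficients in $\mathcal J/\mathcal P$ annihilates the series $\omega(\hat w'(\eta)\eta')$. Fix $\eta\in E_0$ at which this operator does not vanish. If the series is not zero for all $\eta'$, its first nonzero coefficient is a linear element of $\mathcal I$ as a function of $\eta'$. Its values solve one nontrivial linear differential equation, contrary to Lemma 4.2(ii). So the series vanishes for these $\eta$, and then for all $\eta$, since its coefficients are polynomial in $\eta$.

*A connection on $T$.* Let $\mathcal E=\epsilon\,d/d\epsilon$, and identify elements of $\mathcal F$ with their series. Let $\widehat{\mathcal F}\supset\mathcal F$ be any field of series stable under $\partial$ and $\mathcal E$. For a form $\omega=\sum a_XdX$, put
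$$\nabla\omega=\sum\big[(\mathcal Ea_X)\,dX-(\mathcal EX)\,da_X\big]\in\widehat{\mathcal F}\otimes M.$$
Direct calculation gives
$$\nabla\partial=\partial\nabla,\qquad\nabla dg=0,\qquad\nabla(a\omega)=(\mathcal Ea)\omega+a\nabla\omega-\omega(\mathcal E\hat w)\,da .$$
It follows that $\nabla$ kills $a\,dg$ and $g\omega$ when $g\in\mathcal P$. Also $\mathcal E\hat w=\hat w'(\eta)\eta$ is a tangent vector, so the last term in the product rule vanishes when the class of $\omega$ lies in $T$.

Thus $\nabla$ is well defined on $T$ and obeys Leibniz's rule. From $P\nabla\omega_0=-(\mathcal EP)\omega_0$ we see that its values are torsion. Therefore

$$\widehat{\mathcal F}\otimes T\ \text{ has a connection }\nabla\text{ over }\mathcal E\text{ that commutes with }\partial. \tag{4.3}$$

*Free coordinates.* Choose a subfamily $w^*$ of the coordinates of $w$ such that $dw^*$ is a basis of $\mathcal K[\partial]^N/\langle L\rangle$ over the skew field of fractions. There are then matrices $W_1,W_2$ over $\mathcal K[\partial]$ and a monic scalar operator $P_0$ with $P_0\,dw=W_1L\,dw+W_2\,dw^*$. In $M$ this becomes

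$$(P_0I-W_1Q_w)\,dw=W_2\,dw^*,\qquad Q_w=O(\epsilon). \tag{4.4}$$

The elements $dw^*$ are independent over $\mathcal F[\partial]$ in $M$. For a relation would annihilate all tangent vectors. Its leading coefficient in $\epsilon$, at a suitable $\eta$, would be a nonzero row over $\mathcal O[\partial]$ annihilating the $w^*$-part of every element of $E$. But clearing denominators gives a matrix $\Sigma_0$ over $\mathcal O[\partial]$ with $L\Sigma_0=0$, whose $w^*$-block is a nonzero scalar operator times the identity. Its values on functions vanishing to high order at $0$ lie in $E$. So the row is zero, a contradiction.

**STEP 4** We now show that the uncontrollable part $T$ has no fast modes.

**LEMMA 4.3** $\operatorname{ord}a_i\ge\operatorname{ord}a_{\kappa_0}$ for all $i$.

*Proof.* Suppose not. Let $i_0<\kappa_0$ be the largest index that minimizes $\operatorname{ord}a_i$, and put
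$$\alpha=\min_{i>i_0}\frac{\operatorname{ord}a_i-\operatorname{ord}a_{i_0}}{i-i_0}>0 .$$
For $\gamma>0$, let $\operatorname{in}_\gamma P=\sum\bar a_i\zeta^i$, summed over the $i$ that minimize $\operatorname{ord}a_i-\gamma i$. This equals $\bar a_{i_0}\zeta^{i_0}$ if $\gamma<\alpha$. For $\gamma=\alpha$ it has further terms, all of higher degree.

Let $\mu\ne0$ be a root of $\operatorname{in}_\alpha P$. The homogeneity of the $\bar a_i$ gives $\mathcal N\mu=-\alpha\mu$.

If a prime $\pi$ of $\mathcal A$ divides $\partial\pi$, then $\partial\pi\in\mathcal K\pi$, by comparing degrees. Scale $\pi$ to take the value $1$ somewhere. Then $\partial\pi=0$, so $\pi$ is real-valued. By Lemma 4.2(i),

$$\pi\nmid\partial\pi\ \text{ for every prime }\pi\text{ that divides a nonzero element of }\mathcal I. \tag{4.5}$$

*Claim A: $1/\mu$ is integral over $\mathcal A$.*

It suffices to show that $\bar a_{i_0}$ divides every coefficient of $\operatorname{in}_\alpha P$. Fix a prime $\pi$ dividing $\bar a_{i_0}$. Let $v_\pi$ be its valuation and $\mathcal A_\pi$ the localization.

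Choose a rational $\alpha'\in(0,\alpha)$ so small that $\alpha'$ times the order of $W_1$ is less than $1$. Let $\varpi$ be a root of $\epsilon$ of which $\epsilon^\alpha$ and $\epsilon^{\alpha'}$ are powers. Put
$$S=\mathcal A_\pi[[\varpi]],\qquad\mathcal D=S[1/\varpi][\partial].$$
For $\gamma\in\{\alpha,\alpha'\}$, the ring $\mathcal D_\gamma=S[\epsilon^\gamma\partial]$ is Noetherian, and $\mathcal D_\gamma/\varpi\mathcal D_\gamma=\mathcal A_\pi[\zeta]$.

Given a finitely generated $\mathcal D$-module $V$, choose a finitely generated $\mathcal D_\gamma$-submodule $V_0$ that generates it. Let $m_\gamma(V)\in[0,\infty]$ be the length of $V_0/\varpi V_0$ localized at the prime $(\pi)$ of $\mathcal A_\pi[\zeta]$. This number has three properties.

- It does not depend on $V_0$. If $\varpi V_0\subset V_1\subset V_0$, both lengths equal the sum of those of $V_0/V_1$ and $V_1/\varpi V_0$. Any two choices are joined by a chain of such steps.
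- It is additive in exact sequences. Use the choices induced by $V_0$ on the submodule and the quotient.
- $m_\gamma(\mathcal D/\mathcal DP)=v_\pi(\operatorname{in}_\gamma P)$, the least valuation of a coefficient. The same holds for any nonzero element of $\mathcal D$ in place of $P$.

Extend the scalars of $M$ to the field of fractions of $S$, and consider the exact sequence
$$0\to V'\to\mathcal D/\mathcal DP\to\mathcal D\omega_0\to0 .$$

Every element of $V'$ is killed by a nonzero element of the principal ideal domain $S[1/\varpi]$. Let $\rho$ be a prime of that ring, scaled to lie in $S\setminus\varpi S$, and let $\bar\rho$ be its reduction modulo $\varpi$. Then $v_\pi(\bar\rho)>0$, so $v_\pi(\partial\bar\rho)<v_\pi(\bar\rho)$ by (4.5). Thus $\rho\nmid\partial\rho$.

It follows that $\mathcal D/\mathcal D\rho$ is simple. Its elements are sums $\sum\partial^jc_j$, with $c_j$ in the field $S[1/\varpi]/(\rho)$, and left multiplication by $\rho$ lowers a positive degree by exactly one. Every nonzero quotient of $V'$ has a nonzero element killed by some prime $\rho$. As $V'$ is Noetherian, it has a finite filtration with quotients $\mathcal D/\mathcal D\rho$. Each has $m_\gamma=v_\pi(\bar\rho)$ for both values of $\gamma$. Hence $m_\alpha(V')=m_{\alpha'}(V')$.

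The torsion module $\mathcal D\omega_0$ meets the free module $\mathcal D\,dw^*$ only in $0$. So it embeds in $\mathcal D\,dw/\mathcal D\,dw^*$. By (4.4) and the choice of $\alpha'$, a power of $\zeta$ kills the reduction modulo $\varpi$ of the $\mathcal D_{\alpha'}$-module generated there by $dw$. Hence $m_{\alpha'}(\mathcal D\omega_0)=0$, and
$$v_\pi(\operatorname{in}_\alpha P)\ge m_\alpha(V')=m_{\alpha'}(V')=v_\pi(\operatorname{in}_{\alpha'}P)=v_\pi(\bar a_{i_0}).$$
This proves Claim A.

*Claim B: some $\theta$, algebraic over the field of fractions $\mathbb K$ of $\mathcal I$, satisfies $\partial\theta=\mu$ and $\mathcal N\theta=-\alpha\theta$.*

Let $\varpi$ be a root of $\epsilon$ of which $\epsilon^\alpha$ is a power. Let $\widehat{\mathcal F}$ be the kernel of $\mathcal N-\mathcal E$ on $\mathbb K(\mu)((\varpi))$. This is a complete discretely valued field, stable under $\partial$ and $\mathcal E$. It contains $\mathcal F$ and $\hbar=\epsilon^\alpha/\mu$.

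Put $\vartheta=\hbar\partial$. For $c\ne0$ in $\widehat{\mathcal F}$, the commutator $[\vartheta,c]$ has higher order in $\epsilon$ than $c$. So operators in $\vartheta$ commute to leading order, and the usual proof of Hensel's lemma applies to them.

Up to a scalar factor on the left, $P$ is a polynomial in $\vartheta$ with coefficients of nonnegative order. Its reduction is nonzero and has the root $1$, of multiplicity $j$, say. Hensel's lemma factors it as $P_1P_2$. Here $P_2$ is monic with reduction $(\vartheta-1)^j$, and the reduction of $P_1$ does not vanish at $1$.

Let $T'=\widehat{\mathcal F}[\partial]/\widehat{\mathcal F}[\partial]P_2$. The kernel $T''$ of $\widehat{\mathcal F}\otimes T\to T'$ is generated by an element that $P_1$ annihilates. On the other hand $P_1$ acts injectively on $T'$, as one sees at leading order. By (4.3), $\nabla$ induces an $\widehat{\mathcal F}[\partial]$-linear map $T''\to T'$, which must therefore be zero. So $\nabla$ descends to $T'$.

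Let $\Gamma_1,\Gamma_2$ be the matrices of $\partial,\nabla$ in the basis $1,\vartheta,\dots,\vartheta^{j-1}$ of $T'$. Since the two operators commute,
$$\mathcal E\operatorname{tr}\Gamma_1=\partial\operatorname{tr}\Gamma_2,\qquad\text{while}\quad\operatorname{tr}\Gamma_1=j\mu\,\epsilon^{-\alpha}+\text{higher terms}.$$
Take for $\theta$ the coefficient of $\epsilon^{-\alpha}$ in $-\operatorname{tr}\Gamma_2/(j\alpha)$. This proves Claim B.

*Conclusion.* Let $v$ range over the valuations, on a finite extension of the field of fractions of $\mathcal A$ containing $\mu$ and $\theta$, that lie above the primes of $\mathcal A$. Put $g=\theta/\mu$.

If $v(\theta)\ge0$, then $v(g)\ge0$ by Claim A. If $v(\theta)<0$, the prime below $v$ divides the leading coefficient of an equation for $\theta$ over $\mathcal I$. Then (4.5) and Lemma 2.4 give $v(\mu)<v(\theta)$, so that $v(g)>0$.

Thus $g$ is integral over $\mathcal A$. Since $\mathcal Ng=0$, the coefficients of its minimal polynomial have degree zero, and so lie in $\mathcal K$. Hence $v(g)=0$ for all $v$, and the case $v(\theta)<0$ never occurs.

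So $\theta$ is integral over $\mathcal A$. Its norm is a nonzero element of $\mathcal A$ on which $\mathcal N$ has a negative eigenvalue. This is impossible. □

**STEP 5** The next lemma places a formal solution with slow linearization in a finite-dimensional analytic family.

**LEMMA 4.4** Let $w\in\epsilon\mathcal O^N[[\epsilon]]$ solve finitely many equations $\Psi=0$, holomorphic in $t$, $\epsilon$ and the jet coordinates near $\Omega\times\{0\}$. Suppose that $\mathcal K((\epsilon))[\partial]^N/\langle d\Psi(w)\rangle$ is slow. Then
$$w=W(t,\epsilon,\hat\sigma(\epsilon)),$$
where $W$ is real analytic near $[0,1]\times\{0\}$ and $\hat\sigma$ is a finite tuple in $\epsilon\mathbb R[[\epsilon]]$.

*Proof.* Let $\Omega'$ denote the interior of $\Omega$ with a countable closed set removed. This set may grow during the proof. The functions holomorphic on such domains form a field $\mathcal M\supset\mathcal K$.

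Let $\hat\xi$ be a finite tuple in $\mathcal O[[\epsilon]]$, and $\xi_K$ its truncation at degree $K$. A *local function* at $\hat\xi$ is an expression
$$\epsilon^{-j}g\big(t,\epsilon,\epsilon^{-K}(\xi-\xi_K)\big),$$
with $g$ holomorphic near $\Omega'\times\{0\}$. It has a value at $\hat\xi$ in $\mathcal M((\epsilon))$. Since $K$ can always be increased, local functions are closed under sums, products, partial derivatives and composition.

They also obey the implicit function theorem. In the rescaled variables $Y=(Y',Y_*)$, suppose that $g(\hat Y)=0$ and that $g_{Y_*}(\hat Y)$ has finite order $j$. For $K>2j$, substitute
$$Y'=Y'_K+\epsilon^KZ',\qquad Y_*=Y_{*,K}+\epsilon^{K-j}Z_* .$$
Then $\epsilon^{-K}g$ is holomorphic, vanishes at $(\epsilon,Z)=0$, and has nonzero $Z_*$-derivative there, after shrinking $\Omega'$. So $\hat Y_*$ is the value of a local function of the other variables.

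List all the jet coordinates $X_1,X_2,\dots$, with values $\hat X_i$ at $w$. *Select* $X_i$ unless $\hat X_i$ is the value of a local function of the coordinates already selected. Write $\xi$ for the selected coordinates. Then $\hat X_i=\varphi_i(\hat\xi)$ for every $i$, with $\varphi_i$ a local function of finitely many of them.

No nonzero local function vanishes at $\hat\xi$. Otherwise take one whose last variable $\xi_*$ is as early as possible. If one of its repeated $\xi_*$-derivatives is nonzero at $\hat\xi$, the implicit function theorem contradicts the selection of $\xi_*$. If all are zero, then its Taylor coefficients in the rescaled $\xi_*$ are local functions of earlier variables that vanish at $\hat\xi$. So they vanish identically, and the function is zero.

Consequently, every relation $\partial^j\Psi=0$ becomes an identity when we substitute $X_i=\varphi_i(\xi)$. So $dX_i\mapsto d\varphi_i(\hat\xi)$ maps the module in the statement, with scalars extended to $\mathcal M((\epsilon))$, onto the vector space with basis $d\xi$. In particular only finitely many coordinates are selected.

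The derivative of a jet coordinate is a jet coordinate, so $\partial\hat\xi=\Xi(\hat\xi)$ for a local function $\Xi$. When $X_{i'}=\partial X_i$, the relation $\varphi_{i'}=\partial_t\varphi_i+(\varphi_i)_\xi\,\Xi$ is again an identity. Hence our map commutes with $\partial$, if we set $\partial\,d\xi=\Xi_\xi(\hat\xi)\,d\xi$.

This quotient module is slow. So there is an invertible matrix $\Gamma$ over $\mathcal M((\epsilon))$ for which $(\dot\Gamma+\Gamma\,\Xi_\xi(\hat\xi))\Gamma^{-1}$ has no negative powers of $\epsilon$. This remains true when $\Gamma$ is truncated at high order.

For large $K$, put $Z=\epsilon^{-K}\Gamma(\xi-\xi_{2K})$. By Taylor's formula, $\hat Z=O(\epsilon)$ and
$$\partial\hat Z=\Xi_1(t,\epsilon,\hat Z),\qquad w=\Xi_2(t,\epsilon,\hat Z),$$
where $\Xi_1,\Xi_2$ are holomorphic near $\Omega'\times\{0\}$ and $\Xi_1(t,0,0)=0$.

Some curve $\operatorname{dist}(t,[0,1])=\mathrm{const}$ lies in $\Omega'$. Solve $\dot Z=\Xi_1$ once around it, starting from a base point with initial value $z$. The solution $Z(\tau,\epsilon,z)$ is holomorphic for small $(\epsilon,z)$. By uniqueness, $\hat Z=Z(\tau,\epsilon,\hat z)$ on the curve, where $\hat z$ is the value of $\hat Z$ at the base point.

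The coefficients of $w$ are holomorphic on all of $\Omega$. So, for $t\in[0,1]$,
$$w=\frac1{2\pi\mathrm i}\oint\frac{\Xi_2(\tau,\epsilon,Z(\tau,\epsilon,\hat z))}{\tau-t}\,d\tau .$$
Take real parts, with $\hat\sigma=(\operatorname{Re}\hat z,\operatorname{Im}\hat z)$. □

**STEP 6** We prove Proposition 4.1 by adding feedback equations that make Lemma 4.4 applicable.

*A normal form.* Let $M_j$ be the $\mathcal F$-span in $M$ of the $dX$ of order at most $j$. Choose $\ell$ so large that $T\subset M_{\ell-1}$ and the surjections $\partial:M_j/M_{j-1}\to M_{j+1}/M_j$ are bijective for $j\ge\ell$.

Put $V_\ell=M_\ell$, $V_{\ell-1}=M_{\ell-1}$, and $V_{j-1}=\{\omega\in V_j:\partial\omega\in V_j\}$ for $j<\ell$. These spaces decrease to $T$. The induced maps $\partial:V_j/V_{j-1}\to V_{j+1}/V_j$ are injective, and the last one is onto.

Choosing adapted bases, as in Brunovský (1970), we obtain a free basis $\omega_1,\dots,\omega_{m'}$ of $M/T$ and integers $\kappa_i\geq1$ such that
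$$\mathbf e=(\partial^j\omega_i)_{0\le i\le m',\ j<\kappa_i},\qquad\mathbf e'=(\partial^{\kappa_i}\omega_i)_{1\le i\le m'}$$
together form a basis of $M_\ell$. Choose forms $\Lambda=(\Lambda_1,\dots,\Lambda_{m'})$ of order at most $\ell$, and $\rho_1\in\mathcal J\setminus\mathcal P$, with $\Lambda=\rho_1\mathbf e'$ in $M$.

Expressing $dw$ in the basis of $M/T$ gives an operator matrix $\Sigma$ with
$$d\Phi\circ\Sigma=0,\qquad\Lambda\circ\Sigma=\rho_1\operatorname{diag}(\partial^{\kappa_i}).$$
Choose $\rho_2\in\mathcal J\setminus\mathcal P$ so that $\Sigma\circ\rho_2$ has coefficients in $t^{s'}(1-t)\mathcal J$ modulo $\mathcal P$. A high power of $t(1-t)$ times a common denominator will do.

Choose $g_1,\dots,g_J\in\mathcal P$ whose differentials generate the relations of $M$. Let $\Delta\in\mathcal J\setminus\mathcal P$ be the product of $a_{\kappa_0}$, $\rho_1$, $\rho_2$ and all denominators in the finitely many identities just described. These include $P\omega_0=0$ and the expressions for the $dX$ of order at most $\ell$ in terms of $(\mathbf e,\mathbf e')$.

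By (4.2), all these identities hold along any formal solution $\epsilon\eta+\cdots\in\epsilon\mathcal O_s^N[[\epsilon]]$ with $\bar\Delta(\eta)\ne0$. Moreover no coefficient has lower order there than it has along $\hat w$.

*Adjusting $\eta$.* We may change $\eta$ by any amount that is small compared with $t^{s'}$. Approximate it closely in $C^\infty$ by a polynomial with the same derivatives up to order $s'+r$ at $0$, and apply $\Pi$. Since $\psi'E_0=\mathbb R^l$ by density, a small correction from $E_0$ restores $\psi'\eta=0$. So we may assume $\eta\in\mathcal O_s^N$.

Next take $\eta_1\in E_0$ with $\bar\Delta(\eta_1)\ne0$. Subtract an element of $E^c$ so that $\psi'\eta_1=0$. By causality, $\bar\Delta(\eta_1)$ is unchanged near $0$. Since $E_0\cap\ker\psi'$ is dense in $E\cap\ker\psi'$, it contains some $\eta_2$ with $\bar\Delta(\eta_2)\ne0$. Adding a small multiple of $\eta_2$ to $\eta$, we arrange that $\bar\Delta(\eta)\ne0$.

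*A formal solution that obeys a feedback law.* Let $\mathcal Y=\mathcal O_{2s}^{n+k}\times\mathbb R^l$. Since $2s-r\ge s'$, the operator $(L,\psi')$ has a right inverse $\mathcal Y\to\mathcal O_{s'}^N$, namely $\mathcal R$ corrected by elements of $E_0$. Solving order by order gives
$$w^0\in\epsilon\eta+\epsilon^2\mathcal O_{s'}^N[[\epsilon]],\qquad\Phi(w^0)=0,\quad\psi(w^0)=0.$$
By a Neumann series, the linearization of $(\Phi,\psi)$ at $w^0$ has a right inverse $\mathcal Y[[\epsilon]]\to\mathcal O_{s'}^N[[\epsilon]]$. Its kernel contains the range of $\Sigma\circ\rho_2$, evaluated at $w^0$.

Let $K_0=\operatorname{ord}(\rho_1\rho_2)$ and take $K>2K_0$. Let $\Lambda^0$ be the linear differential operator obtained by evaluating the coefficients of $\Lambda$ at $w^0$ and truncating at degree $K$. Let $\gamma^0$ be the truncation of $\Lambda^0w^0$ at degree $K$. At $w^0$,
$$\Lambda^0\circ\Sigma\circ\rho_2=\epsilon^{K_0}\Big(\operatorname{diag}\big(\bar\rho_1(\eta)\,\partial^{\kappa_i}\circ\bar\rho_2(\eta)\big)+O(\epsilon)\Big).$$
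Each diagonal entry has range of finite codimension in $\mathcal O$, because a nonzero element of $\mathcal O$ has finitely many zeros in $\Omega$. Choose a finite-dimensional space $\mathcal Z\subset\mathcal O$ whose sum with each of these ranges is $\mathcal O$.

It follows that the linearization at $w^0$ of
$$w\mapsto\big(\Phi(w),\ \psi(w),\ (\Lambda^0w-\gamma^0)\bmod\mathcal Z^{m'}[[\epsilon]]\big)$$
has a right inverse that is defined on $(\mathcal Y\times(\mathcal O/\mathcal Z)^{m'})[[\epsilon]]$ and loses at most $K_0$ powers of $\epsilon$. The value of this map at $w^0$ is $O(\epsilon^K)$, and its nonlinear terms lie in $\mathcal Y[[\epsilon]]$. Successive approximation therefore gives a zero
$$w\in w^0+\epsilon^{K-K_0}\mathcal O_{s'}^N[[\epsilon]].$$
Let $\Theta\in\mathcal O[\partial]$ be a nonzero operator that annihilates $\mathcal Z$. For $K\ge K_0+2$, $w$ has first coefficient $\eta$ and solves

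$$g_1=\dots=g_J=0,\qquad\Theta(\Lambda^0w-\gamma^0)=0. \tag{4.6}$$

*The linearization of (4.6) is slow.* The operator $\Lambda^0-\Lambda(w)$ has order at most $\ell$ and coefficients $O(\epsilon^{K-K_0})$. So, if $K$ is large enough, we have modulo the $dg_i(w)$
$$\rho_1^{-1}\Lambda^0=\mathbf e'+O(\epsilon)\,\mathbf e+O(\epsilon)\,\mathbf e' .$$
In the quotient by the $dg_i(w)$ and $\Lambda^0$, it follows that $\mathbf e'$ lies in the $\mathcal K[[\epsilon]]$-span of $\mathbf e$. By Lemma 4.3, so does $\partial^{\kappa_0}\omega_0$. This span is thus stable under $\partial$, and its $\mathcal K((\epsilon))$-span contains $dw$. So the quotient is slow.

The module of (4.6) is an extension of this quotient by the submodule generated by $\Lambda^0$. That submodule is slow too, because $\Theta$ annihilates its generators and does not depend on $\epsilon$.

*Convergence.* Lemma 4.4 gives $w=W(t,\epsilon,\hat\sigma(\epsilon))$. Regard the following as analytic equations in $(\epsilon,\sigma)$:
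$$\Phi(W)(t)=0\ \ (t\in[0,1]),\qquad\psi(W)=0,\qquad\partial_t^j(W-\epsilon\eta)\big|_{t=0}=0\ \ (j<s').$$
They are satisfied by $\hat\sigma$. By Theorem 2.6, they have a convergent solution $\sigma(\epsilon)\equiv\hat\sigma\pmod{\epsilon^2}$.

The function $w^\epsilon=W(\cdot,\epsilon,\sigma(\epsilon))$ is analytic in $(t,\epsilon)$, solves (4.1), and satisfies $\psi(w^\epsilon)=0$. The difference $w^\epsilon-\epsilon\eta$ is divisible by $\epsilon^2t^{s'}$. This proves Proposition 4.1, and with it Theorem 3.1. □
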